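# Which Saddles Trap Sparse SAM? A Critical Sparsity and a Critical Mask Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) with a constant radius is attracted to saddle points that gradient descent avoids. Sparse SAM (SSAM) perturbs only the $k$ parameters selected by a mask, and it refreshes the mask periodically. We ask whether SSAM inherits this attraction. For a frozen mask we give an exact local criterion: apart from degenerate cases, a saddle attracts if the masked block of the Hessian has as many negative eigenvalues as the whole Hessian, and otherwise almost every trajectory leaves it. For Hessians with uniformly random eigenvectors and low index, this gives a sharp threshold $k_*=\sum_{\lambda_i>0}\lambda_i/(\lambda_i+b)$, where $-b$ is the negative eigenvalue closest to zero. Perturbing fewer than $k_*$ parameters removes the trap. Redrawing the mask too often restores it at every nondegenerate saddle. For random masks and high-dimensional saddles of index one, we determine the critical refresh interval exactly in terms of the Hessian spectrum.

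## 1 Introduction

SAM [1] evaluates each gradient at an adversarially perturbed copy of the weights. To lower its cost, Mi et al. [2] multiply the perturbation by a binary mask and update the mask at regular intervals. The mask comes from Fisher information (SSAM-F) or from dropping and regrowing coordinates (SSAM-D). They report that half of the perturbation can be removed with little or no loss of accuracy, and sometimes with a gain.

Their convergence theorem sends the radius to zero and bounds the gradient norm. The bound depends on neither the sparsity nor the update interval, and it does not distinguish minima from saddles. At a constant radius this distinction matters. Gradient descent almost surely avoids strict saddles [4], whereas SAM can converge to them [5, 6]. This leads to our question:

<p align="center"><i>Does the mask change the set of saddles that can trap SAM?</i></p>

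It does, and both hyperparameters of the mask have a critical value. Near a critical point, the perturbation quickly drives the masked coordinates of the gradient to zero. SSAM then performs gradient descent subject to that constraint. For dense SAM, only the critical point satisfies the constraint. A sparse mask leaves a surface of dimension $d-k$, which may contain a way out. However, each refresh projects the weights onto a new surface and cancels part of their progress.

We make three contributions.

- **An index criterion.** For general losses and a frozen mask, we characterize the attracting critical points and prove almost-everywhere escape from the others (Theorem 1).
- **A critical sparsity.** We locate the transition at the effective number of directions sharper than the escape direction, with nonasymptotic bounds for every spectrum (Theorem 2).
- **A critical interval.** Frequent exploration makes every nondegenerate saddle a trap (Theorem 3). For random masks in high dimension, we compute the exact interval at which the trap disappears (Theorem 4).

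## 2 Related Work

**SAM near saddles.** The closest results are those of Kim et al. [5] and Compagnoni et al. [6]. They show that saddles can attract continuous-time models of dense SAM, and they study how noise affects escape. Si and Yun [7] and Adly and Le [8] study the stationarity error caused by a constant radius. The dense case of Theorem 1 is the known attraction. We know of no earlier criterion for masked perturbations.

**Sparse perturbations.** Existing schemes use random masks [9], normalization layers [10], structured masks [3] or sampled layers [11]. The analyses in [2, 3] give stationarity and generalization bounds. They do not identify which critical points are stable.

**Tools.** Theorem 1 uses the classical method of invariant cones. A Schur complement also governs stability in two-timescale descent–ascent [12]. Theorem 2 uses Gordon's comparison [13], as in the theory of conic phase transitions [14], and the same effective dimension occurs in sketching [15]. The contraction in Theorem 3 is a sketch-and-project estimate [16]. Theorem 4 uses conditioning on a Haar matrix as in [17]. Its resolvent formula is an instance of free subordination for spiked matrices [18], derived here by a centering argument in the style of [19].

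## 3 Rethinking the Mask near a Saddle

### 3.1 Preliminary

A mask $m\in\{0,1\}^d$ has support $S$ of size $k\ge1$, with complement $U$. Put $M=\operatorname{diag}(m)$. Full-batch SSAM is

$$w_{t+1}=w_t-\eta_t\nabla f(w_t+\epsilon(w_t)),\qquad \epsilon(w)=\rho\,\frac{M\nabla f(w)}{|\nabla f(w)|}, \tag{1}$$

where $|\cdot|$ is the Euclidean norm, $\rho$ is constant, and $\epsilon=0$ at critical points. Its small-step limit is the **SSAM flow**

$$\dot w=-\nabla f(w+\epsilon(w)). \tag{2}$$

A trajectory stops if it reaches a critical point. Refreshing the mask every $T_m$ steps of size $\eta$ corresponds to holding each mask for time $\tau=\eta T_m$.

**Assumption 1.** The loss $f$ is $C^2$, its Hessian is $\ell$-Lipschitz on the unit ball, $\nabla f(0)=0$, and $H=\nabla^2f(0)$ is invertible.

This assumption holds throughout. The index $\operatorname{ind}H$ is the number of negative eigenvalues of $H$, and $0$ is a *saddle* if the index is positive.

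We use the local coordinate $x=H^{-1}\nabla f(w)=w+O(|w|^2)$ and write $B_\delta=\{|x|<\delta\}$. A statement holds **for small radii** if it holds whenever

$$h:=\rho+\delta/\rho$$

is below some positive constant. For quadratic losses, rescaling $w$ shows that $\rho$ may be arbitrary and only $\delta/\rho$ must be small.

### 3.2 What the Masked Perturbation Does

**Where does the perturbation send the weights?** Close to $0$, the dominant term in (2) is $-\rho HMHx/|Hx|$. It moves $x$ orthogonally onto

$$V_m=\{x:MHx=0\}=H^{-1}\mathbb R^U .$$

Let $\Pi_m$ be the orthogonal projector onto $V_m$, and let $H_m=\Pi_mH|_{V_m}$. Denote the smallest eigenvalue of $H_m$ by $\gamma_m$. For dense SAM we have $V_m=\{0\}$ and set $\gamma_m=1$.

**What happens between two refreshes?** After the projection, the weights follow gradient flow within $V_m$. Lemma 2 shows that one interval acts, up to an error $O(h|x|)$, as the symmetric matrix

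$$A_m(\tau)=e^{-\tau H_m}\,\Pi_m . \tag{3}$$

The projection contracts, while the exponential expands some direction if $\gamma_m<0$. Our results describe the balance between these two factors.

## 4 Theoretical Analysis

### 4.1 Frozen Masks

**Theorem 1.** Fix a mask. The following hold for small radii.

1. If $\gamma_m>0$, the flow converges to $0$ from a neighborhood of $0$. So does (1), for sufficiently small steps with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.
2. If $\gamma_m<0$, the flow leaves $B_\delta$ from almost every initial point in $B_\delta$. From each such point, (1) leaves $B_{\delta/2}$ for all sufficiently small constant steps. The set of points of $\mathbb R^d$ from which the flow converges to $0$ is Lebesgue null.

If $H_{SS}$ is invertible, the first case holds when $\operatorname{ind}H_{SS}=\operatorname{ind}H$, and the second holds otherwise. If $\operatorname{ind}H>k$, the second case always holds.

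Thus every mask keeps all nondegenerate minima attracting, and dense SAM is attracted by every nondegenerate saddle.

The theorem also describes SSAM-F when the per-example Fisher information is computed on a fixed sample. If its $k$-th and $(k+1)$-th largest entries differ at the saddle, then by continuity every refresh near the saddle returns the same mask.

### 4.2 The Critical Sparsity

We next evaluate the criterion when the eigenvectors have no preferred orientation.

**Assumption 2.** $H=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O^\top$, where the eigenvalues are deterministic and $O$ is a Haar orthogonal matrix independent of the masks.

**Theorem 2.** Under Assumption 2, let $H$ have index $j\ge1$, and let $-b$ be its negative eigenvalue closest to zero. Define

$$k_*=\sum_{\lambda_i>0}\frac{\lambda_i}{\lambda_i+b}.$$

For a mask with $k<d$ ones and any $t>0$:

1. If $\sqrt k\le\sqrt{k_*}-1-t$, then $\gamma_m<0$ with probability at least $1-e^{-t^2/2}$.
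2. If $\sqrt k\ge\sqrt{k_*}+\sqrt j+1+t$, then $\gamma_m>0$ with probability at least $1-e^{-t^2/2}$.

The threshold is sharp when $j=o(k_*)$. An eigenvalue much larger than $b$ contributes almost $1$ to $k_*$, and one much smaller contributes almost $0$. So a low-index saddle traps SSAM once the perturbed parameters outnumber the directions sharper than the escape direction.

### 4.3 The Critical Mask Interval

Now a new mask is drawn at times $0,\tau,2\tau,\dots$. Call a rule **$\alpha$-exploring** if, at each refresh and conditionally on the past,

$$\mathbb E\,|M\nabla f(w)|^2\ge\alpha\,|\nabla f(w)|^2 .$$

Uniformly random masks and top-$k$ gradient masks satisfy this with $\alpha=k/d$. SSAM-D with a fixed number $N$ of dropped and randomly regrown coordinates satisfies it with $\alpha=N/(d-k+N)$.

**Theorem 3.** Let $0$ be a saddle and put $\kappa=\|H\|\|H^{-1}\|$. Suppose the rule is $\alpha$-exploring and

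$$0<\tau<\frac{\alpha}{2\kappa^2|\lambda_{\min}(H)|}.$$

For small radii, the flow from any $x_0\in B_\delta$ converges to the saddle with probability at least $1-|x_0|/\delta$.

This holds even if each mask would escape when frozen. To find the exact transition, we pass to high dimension.

**Assumption 3.** As $d\to\infty$, the constants $a,b,L>0$ and $\ell$ are fixed. We have $\lambda_1=-b$, and $\lambda_2,\dots,\lambda_d\in[a,L]$ have limiting empirical distribution $\nu$. The masks are independent uniform $k$-subsets, independent of $f$, with $k/d\to p\in(0,1)$.

Write $s=1-p$ for the sparsity and $u$ for the first column of $O$. For $\sigma\ge0$, let $\omega(\sigma)$ be the unique positive solution of

$$\int\frac{\omega\lambda^2}{\sigma+\lambda+\omega\lambda^2}\,d\nu(\lambda)=p .$$

Define a function $\phi$ through its Laplace transform:

$$\int_0^\infty e^{-\sigma t}\phi(t)\,dt=\frac1{\sigma-b+b^2\omega(\sigma)},\qquad \sigma>b. \tag{4}$$

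**Theorem 4.** Under Assumptions 2 and 3, (4) defines a convex function with $\phi(0)<1$. The equation $\phi(\tau_*)=1$ has a solution, necessarily unique, if and only if

$$p<p_*:=\int\frac{\lambda}{\lambda+b}\,d\nu(\lambda).$$

Set $\tau_*=\infty$ otherwise. Fix $\tau>0$ and $\vartheta\in(0,1)$. For small radii, chosen independently of $d$, the following hold with probability tending to one over $O$.

1. If $\tau<\tau_*$, the flow from every $x_0\in B_\delta$ converges to the saddle with probability at least $1-C|x_0|/\delta$, where $C$ does not depend on $d$.
2. If $\tau>\tau_*$, fix any $r\in(0,\delta)$. From every $x_0\in B_\delta$ with $|x_0|\ge r$ and $|\langle u,x_0\rangle|\ge\vartheta|x_0|$, the flow leaves $B_\delta$ with probability $1-o(1)$.

The number $\phi(\tau)$ is the factor by which one interval multiplies the component along $u$. Note that $p_*=\lim k_*/d$, so Theorems 2 and 4 reach the same critical density by independent arguments. All proofs are in Appendix A.

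## 5 Worked Examples

**Two parameters.** Let $f(w)=\frac12(w_1^2+w_2^2)+2w_1w_2$. The Hessian has eigenvalues $3$ and $-1$, and the saddle traps dense SAM. Either one-coordinate mask has $H_{SS}=1$, so it escapes by Theorem 1.

The two lines $V_m$ are spanned by $(2,-1)$ and $(1,-2)$. Both have $\gamma_m=-3/5$, and the cosine of their angle is $4/5$. When the masks alternate, (3) therefore multiplies lengths by $\frac45e^{3\tau/5}$ per interval. Two escaping masks combine into a contraction when $\tau<\frac53\log\frac54\approx0.37$.

**A constant bulk.** If $\nu=\delta_a$, then $\omega(\sigma)=p(\sigma+a)/(sa^2)$, and (4) can be inverted explicitly. The critical interval is finite exactly when $s>b/(a+b)$, and then

$$\tau_*=\frac{sa^2+pb^2}{ab\,(sa-pb)}\,\log\Big(1+\frac{pb^2}{sa^2}\Big).$$

For $a=1$ and $b=1/2$, this formula gives the following values.

| Sparsity $s$ | $\le1/3$ | 50% | 80% | 90% | 95% | 99% |
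|---|---|---|---|---|---|---|
| Critical $\eta T_m$ | $\infty$ | 1.12 | 0.147 | 0.060 | 0.027 | 0.005 |

## 6 Conclusion

A sparse perturbation can remove SAM's attraction to a saddle while keeping minima stable. For a frozen mask, the outcome is decided by the index of the masked Hessian block. For randomly oriented saddles of index one, escape requires both a density below $p_*$ and an interval above $\tau_*$. Sparsity and the update interval therefore affect where SSAM can converge, as well as what it costs.

## Appendix A. Proofs

The positive constants $C,c$ may change from line to line. They depend on bounds for $\|H\|$, $\|H^{-1}\|$ and $\ell$, and on fixed parameters such as $\tau$. They do not depend on $d$, $\rho$ or $\delta$. Differential inequalities for norms hold almost everywhere in time.

### A.1 Local Estimates

In the coordinate $x$, the flow is

$$\dot x=-H^{-1}\nabla^2f(w)\,\nabla f(w+\epsilon)=-Hx-H\epsilon+R(x,\epsilon).$$

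Here $R(0,0)=0$, and for small $\zeta$,

$$R\text{ is }C\zeta\text{-Lipschitz on }\{|x|+|\epsilon|\le\zeta\}. \tag{5}$$

Indeed, $-R$ is the sum of two terms. The first is $\nabla f(w+\epsilon)-\nabla f(w)-H\epsilon$, whose derivative is $O(\zeta)$. The second is $(H^{-1}\nabla^2f(w)-I)\nabla f(w+\epsilon)$, a product of two Lipschitz factors of size $O(\zeta)$.

Write $x=y+z$ with $y\in V_m$ and $z\perp V_m$. Put $K=HMH$ and $\mu=\rho/|Hx|$, so that $H\epsilon=\mu Kz$. The kernel of $K$ is $V_m$. Its nonzero eigenvalues are those of $(H^2)_{SS}$, so they lie in $[\|H^{-1}\|^{-2},\|H\|^2]$.

On $B_\delta$ we have $\mu\ge c/h$ and $|\epsilon|\le C\mu|z|$. Hence $|z|+|R|\le Ch(|y|+\mu|z|)$. Projecting the flow onto $V_m$ and its complement gives, for small $h$,

$$|\dot y+H_my|\le Ch\,(|y|+\mu|z|),\qquad \frac{d}{dt}|z|\le-c\mu|z|+C|y|. \tag{6}$$

These inequalities remain valid after a trajectory stops at $0$, with $\mu|z|$ read as $0$.

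**Lemma 1.** Fix $\theta\in(0,1]$ and put $N=|y|+\theta|z|$. For $h$ small in terms of $\theta$, the flow in $B_\delta$ satisfies $\dot N\le(-\gamma_m+C\theta)N$. For small $\eta$, one step of (1) satisfies

$$N^+\le\max\{(1-\eta\gamma_m+C\theta\eta)N,\ C\eta\rho\}.$$

The constant $C$ does not depend on $\theta$.

*Proof.* By (6),

$$\dot N\le(-\gamma_m+Ch+C\theta)|y|-(c\theta-Ch)\mu|z|.$$

Take $h\ll\theta$ and use $\mu\ge c/h$ to obtain the first claim.

A discrete step has the form $x^+=x-\eta(Hx+H\epsilon)+O(\eta(|x|+|\epsilon|)^2)$. If $\eta\mu\|H\|^2\le1$, then $|(I-\eta\mu K)z|\le(1-c\eta\mu)|z|$, and the same computation applies. Otherwise $|x|\le C\eta\rho$, and so $|x^+|\le C\eta\rho$. ∎

**Lemma 2.** Fix $\tau>0$. For small radii, any mask and any $x_0\in B_\delta$,

$$\sup_{t\le\tau}|x(t)|\le C|x_0|,\qquad |x(\tau)-A_m(\tau)x_0|\le Ch|x_0|.$$

*Proof.* Lemma 1 with $\theta=1$, applied on $B_{C\delta}$, gives the first bound. Integrating the second inequality in (6) then gives $\int_0^\tau\mu|z|\,dt\le C|x_0|$. By the first inequality in (6) and variation of constants,

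$$|y(\tau)-e^{-\tau H_m}y(0)|\le Ch|x_0|.$$

Finally, (6) and $\mu\ge c/h$ give $|z(\tau)|\le(e^{-c\tau/h}+Ch)|x_0|$. ∎

### A.2 Proof of Theorem 1

**The index criterion.** The space $V_m$ is the orthogonal complement of $\mathbb R^S$ for the nondegenerate bilinear form $H$. If $H_{SS}$ is invertible, then $\mathbb R^d=\mathbb R^S\oplus V_m$. In that case $H_m$ is invertible and

$$\operatorname{ind}H=\operatorname{ind}H_{SS}+\operatorname{ind}H_m .$$

If $\operatorname{ind}H>k$, the negative eigenspace of $H$ meets $V_m$ nontrivially, because $V_m$ has codimension $k$.

**Part 1.** Apply Lemma 1 with $C\theta\le\gamma_m/2$. The set $\{N<\theta\delta\}\subset B_\delta$ is invariant for the flow and for sufficiently small steps. In both cases $N\to0$.

**Part 2.** We show that the points whose trajectories stay in $B_\delta$ form a null set.

*Step 1: trajectories that fall directly into the saddle.* Introduce the fast time $d\hat t=\mu\,dt$, and denote derivatives in $\hat t$ by primes. Then

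$$x'=-Kx+\mathcal E(x),\qquad \mathcal E(x)=\frac{|Hx|}{\rho}\big(-Hx+R(x,\epsilon(x))\big).$$

We have $|R|\le C\rho^2$ and $\|D\epsilon(x)\|\le C\rho/|x|$. Together with (5), these show that $\mathcal E$ is $Ch$-Lipschitz on $B_\delta$, with $\mathcal E(0)=0$. In particular, a nonzero solution does not reach $0$ in finite fast time.

The difference of two solutions satisfies

$$|\Delta y|'\ge-Ch(|\Delta y|+|\Delta z|),\qquad |\Delta z|'\le-c|\Delta z|+Ch|\Delta y|.$$

For small $h$ it follows that

$$(|\Delta y|-|\Delta z|)'\ge-2Ch\,(|\Delta y|-|\Delta z|). \tag{7}$$

Consider the trajectories in $B_\delta$ with $|y|\le|z|$ at all times. They decay like $e^{-c\hat t/2}$. By (7), any two of them must start with $|\Delta y|\le|\Delta z|$. Their initial points therefore lie on a Lipschitz graph over $V_m^\perp$, which is null since $V_m\ne\{0\}$.

*Step 2: the remaining trajectories have a small perturbation.* Any other trajectory that stays in $B_\delta$ has $|y|>|z|$ at some time. This persists, by (7) applied with the zero solution. Dividing (6) by $\mu$ then gives

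$$|y|'\ge-Ch|y|,\qquad |z|'\le-c|z|+C|y|^2/\rho .$$

Thus $\chi=\rho|z|/|y|^2$ satisfies $\chi'\le-c\chi/2+C$. Since $|\epsilon|\le C\chi|x|$, we have $|\epsilon|\le C_0|x|$ from some time on, where $C_0$ does not depend on $h$ or on the trajectory.

Let $\mathcal T$ be the set of nonzero points whose whole forward trajectory stays in $B_\delta$ and satisfies $|\epsilon|\le C_0|x|$. Each trajectory of this step lies in $\mathcal T$ at some integer fast time. The fast flow maps are bi-Lipschitz, so it suffices to show that $\mathcal T$ is null.

*Step 3: the set $\mathcal T$ is null.* We return to the original time. Trajectories in $\mathcal T$ satisfy $|\dot x|\le C|x|$, so they never reach $0$. Take two of them, labeled at each instant so that $|Hx_1|\ge|Hx_2|$. Then

$$\Delta\epsilon=\mu_1MH\Delta z+\Big(\frac{|Hx_2|}{|Hx_1|}-1\Big)\epsilon_2=\mu_1MH\Delta z+O(|\Delta x|).$$

By (5), $|\Delta R|\le C|x_1|(|\Delta x|+|\Delta\epsilon|)\le Ch|\Delta x|$. Consequently,

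$$|\Delta\dot y+H_m\Delta y|\le Ch|\Delta y|+C|\Delta z|,\qquad \frac d{dt}|\Delta z|\le-\frac ch|\Delta z|+C|\Delta y|.$$

Split $y=y^-+y^+$ along the negative and nonnegative eigenspaces of $H_m$. Let $\beta>0$ be the smallest magnitude of a negative eigenvalue of $H_m$, and put

$$\Psi=|\Delta y^-|-|\Delta y^+|-\sqrt h\,|\Delta z|.$$

For small $h$,

$$\dot\Psi\ge\beta|\Delta y^-|-C\sqrt h\,(|\Delta y^-|+|\Delta y^+|)+\Big(\frac c{\sqrt h}-C\Big)|\Delta z|\ge\frac\beta2\Psi .$$

Since $\Psi$ stays bounded, $\Psi(0)\le0$. So on $\mathcal T$ the component $y^-$ is a Lipschitz function of $(y^+,z)$, and $\mathcal T$ is null.

*Step 4: the other two claims.* The vector field (2) is $C^1$ away from critical points. A trajectory that leaves $B_\delta$ stays away from $0$ until it does so, and its Euler approximations (1) converge to it up to that time. This proves the discrete claim.

A nonconstant trajectory that converges to $0$ lies, at some rational time, at a nonzero point of the null set found above. Flow maps are local diffeomorphisms away from critical points, so the set of all such initial points is null. ∎

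### A.3 Proof of Theorem 2

Let $g$ be a standard Gaussian vector, and write $\mathsf w(\Omega)=\mathbb E\max_{x\in\Omega}\langle g,x\rangle$. Gordon's inequality [13] states that, for a standard Gaussian matrix $Z$ and compact subsets $\Omega_1,\Omega_2$ of the corresponding unit spheres,

$$\mathbb E\min_{x\in\Omega_1}\max_{v\in\Omega_2}\langle Zx,v\rangle\ge\mathsf w(\Omega_2)-\mathsf w(\Omega_1). \tag{8}$$

The min–max is $1$-Lipschitz in $Z$. If the right side of (8) is at least $t$, Gaussian concentration makes the min–max positive with probability at least $1-e^{-t^2/2}$. Also, for $q_i\in[0,1]$, the Gaussian Poincaré inequality and Jensen's inequality give

$$\Big(\sum q_i\Big)^{1/2}-1\le\mathbb E\Big(\sum q_ig_i^2\Big)^{1/2}\le\Big(\sum q_i\Big)^{1/2}. \tag{9}$$

Rescale so that $b=1$, and put $q_i=\lambda_i/(\lambda_i+1)$ for $\lambda_i>0$. We write $\sum_+$ and $\sum_-$ for sums over the positive and negative eigenvalues.

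Since $V_m=H^{-1}\mathbb R^U$, the sign of $\gamma_m$ is that of the minimum of $Q(x)=\sum_ix_i^2/\lambda_i$ over unit vectors of $O^\top\mathbb R^U$. This subspace has the same law as $\ker Z$, where $Z$ is a $k\times d$ Gaussian matrix.

**Part 2.** Let $\Omega=\{|x|=1,\ Q(x)\le0\}$. On $\Omega$ we have $\sum_+x_i^2/\lambda_i\le\sum_-x_i^2$, and hence $\sum_+x_i^2/q_i\le1$. By Cauchy–Schwarz,

$$\langle g,x\rangle\le\Big(\sum\nolimits_+q_ig_i^2\Big)^{1/2}+\Big(\sum\nolimits_-g_i^2\Big)^{1/2}.$$

So $\mathsf w(\Omega)\le\sqrt{k_*}+\sqrt j$. Apply (8) with $\Omega_1=\Omega$ and $\Omega_2$ the unit sphere of $\mathbb R^k$, whose width is at least $\sqrt k-1$. With the stated probability, $\ker Z$ misses $\Omega$, and then $\gamma_m>0$.

**Part 1.** Keep only the positive coordinates and one coordinate $x_0$ with eigenvalue $-1$. In this space consider the convex cone

$$\mathcal C=\Big\{x:\ x_0\ge\Big(\sum\nolimits_+x_i^2/\lambda_i\Big)^{1/2}\Big\},$$

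and let $\Omega$ be its set of unit vectors.

Take the boundary point with $x_i=q_ig_i$ in the positive coordinates. Its squared norm is $\sum_+q_ig_i^2$, and it is independent of $g_0$. After normalization, its inner product with $g$ has mean $\mathbb E(\sum_+q_ig_i^2)^{1/2}$. By (9), $\mathsf w(\Omega)\ge\sqrt{k_*}-1$.

Apply (8) to $Z^\top$, with $\Omega_1$ the unit sphere of $\mathbb R^k$ and $\Omega_2=\Omega$. With the stated probability, the convex cone $Z\mathcal C$ lies in no closed half-space, so $Z\mathcal C=\mathbb R^k$. Choose an interior point $x$ of $\mathcal C$ and a point $\tilde x\in\mathcal C$ with $Z\tilde x=-Zx$. Then $x+\tilde x$ is an interior point of $\mathcal C$ that lies in $\ker Z$. Thus $Q(x+\tilde x)<0$, and $\gamma_m<0$. ∎

### A.4 Proof of Theorem 3

Let $x_n\in B_\delta$ be the state at the $n$-th refresh, and decompose it as $y+z$ for the new mask. Since $MHx_n=MHz$,

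$$\mathbb E|z|^2\ge\frac{\mathbb E|MHx_n|^2}{\|H\|^2}\ge\frac{\alpha}{\kappa^2}|x_n|^2,$$

where expectations are conditional on the past. Also $|A_m(\tau)x_n|\le e^{\tau|\lambda_{\min}(H)|}|y|$. For small $h$, Lemma 2 gives

$$\mathbb E|x_{n+1}|\le\Big(e^{\tau|\lambda_{\min}(H)|}\sqrt{1-\alpha/\kappa^2}+Ch\Big)|x_n|\le(1-c)|x_n|.$$

Stop the sequence when $|x_n|\ge\delta$. By the maximal inequality for nonnegative supermartingales, it is stopped with probability at most $|x_0|/\delta$. On the complementary event, $\sum_n|x_n|<\infty$ almost surely. Lemma 2 controls the times between refreshes, so $x(t)\to0$. ∎

### A.5 Proof of Theorem 4

All limits of random variables in this section are in probability as $d\to\infty$.

**Lemma 3.** Let $D_0,\dots,D_l$ and $E_1,\dots,E_l$ be deterministic matrices with bounded norms and traces $o(d)$. Then

$$\big\langle u,\ D_l\,OE_lO^\top\cdots D_1\,OE_1O^\top D_0\,u\big\rangle\to0 .$$

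*Proof.* Evaluate the product from right to left, starting with $u=Oe_1$, and reveal $O$ only on the vectors that occur. At each stage $O$ is known on a subspace $\mathcal A$ of bounded dimension, with image $\mathcal B$. Conditionally, $O$ is a Haar isometry from $\mathcal A^\perp$ to $\mathcal B^\perp$.

Suppose the next vector $v$ to be multiplied by $O$ has projection $o(1)$ on $\mathcal A$. This holds initially, when $\mathcal A=\{0\}$. Then $Ov$ is, up to $o(1)$, a bounded multiple of a uniform unit vector $\xi\in\mathcal B^\perp$. Since $\operatorname{tr}D_i=o(d)$, we have $\langle\xi,D_i\xi\rangle\to0$. The projection of $D_i\xi$ on $\mathcal B$ also tends to $0$. Thus $D_iOv$ has projection $o(1)$ on the enlarged space $\mathcal B\oplus\mathbb R\xi$.

The same argument applies to $O^\top$ and $E_i$, with $\mathcal A$ and $\mathcal B$ exchanged. By induction, the final vector has projection $o(1)$ on $\mathcal B$, which contains $u$. ∎

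Put $P=I-M$ and

$$D=P/s-M/p=(P-pI)^{-1}.$$

Then $\operatorname{tr}D=o(d)$, and $D^2$ is a linear combination of $D$ and $I$. If $D'$ comes from an independent mask, then $\operatorname{tr}(DD')/d\to0$, because $|U\cap U'|/d\to s^2$. Call a continuous function $F$ on $\{-b\}\cup[a,L]$ *centered* if $\int F\,d\nu=0$.

**Lemma 4.** There is a deterministic measure $\varrho$ on $[-b,L]$ with the following property. Define

$$\phi(t)=\int e^{-t\lambda}\,d\varrho(\lambda),\qquad \psi_m(t)=A_m(t)u-\phi(t)u .$$

Then, for every $t\ge0$,

$$\sup_{|x|=1}\mathbb E_m\langle\psi_m(t),x\rangle^2\to0 . \tag{10}$$

*Proof.* A *word* is a vector

$$F_0(H)\,D\,F_1(H)\,D\cdots F_l(H)\,D\,u,\qquad l\ge0,$$

where $F_0$ is continuous and $F_1,\dots,F_l$ are centered. The span of $u$ and the words is closed under multiplication by $H$. It is also closed under multiplication by $D$: split $F_0$ into a centered part and a constant, and reduce $D^2$. So a fixed polynomial in $H$ and $D$ maps $u$ to a fixed linear combination of $u$ and words.

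By Lemma 3, the inner product of a word with $u$ tends to $0$. The same is true of the inner product of two words built from independent masks. Indeed, the middle of that product is $D\,(F_0F_0')(H)\,D'$. Split $F_0F_0'$ into a centered part and a constant. Conditionally on the masks, Lemma 3 applies to both terms, with $DD'$ treated as one factor in the second.

The matrix $K=HMH$ has a uniform spectral gap above $0$, so $\Pi_m$ is a fixed continuous function of $K$. By Weierstrass approximation, for each continuous $G$, the matrix $G(H_m)\Pi_m$ is a norm limit of polynomials in $H$ and $D$, uniformly in $d$. Hence the spectral measure of $H_m$ at $\Pi_mu$ converges weakly to a deterministic measure $\varrho$. Moreover, $\langle\psi_m(t),\psi_{m'}(t)\rangle\to0$ for independent masks $m,m'$.

These vectors are bounded. The left side of (10) equals $\|\mathbb E_m\psi_m\psi_m^\top\|$, which is at most the Frobenius norm $(\mathbb E_{m,m'}\langle\psi_m,\psi_{m'}\rangle^2)^{1/2}$. This tends to $0$. ∎

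**Lemma 5.** The function $\phi$ of Lemma 4 satisfies (4).

*Proof.* Fix $\sigma>b$ and put $Y(\lambda)=(\sigma+\lambda)/\lambda^2$, which is positive on $\{-b\}\cup[a,L]$. Use the columns of $H^{-1}$ indexed by $U$ as a basis of $V_m$. This gives

$$\langle u,(\sigma+H_m)^{-1}\Pi_mu\rangle=b^{-2}\,u_U^\top\,(Y(H)_{UU})^{-1}u_U .$$

The left side tends to the Laplace transform of $\phi$. It therefore suffices to prove, for every positive continuous $Y$, that

$$u_U^\top(Y(H)_{UU})^{-1}u_U\to\frac1{Y(-b)+\omega},\qquad\text{where }\int\frac{\omega}{Y+\omega}\,d\nu=p. \tag{11}$$

Let $\xi=(Y(H)_{UU})^{-1}u_U$, padded with zeros, and let $v=(Y(H)+\omega)\xi-u$. The function $F=\omega/(Y+\omega)-p$ is centered, and

$$Pv=\omega\xi=(p+F(H))(u+v).$$

Since $(P-pI)^{-1}=D$, this says

$$v=(p+F(-b))\,Du+DF(H)\,v .$$

Suppose that $\|D\|\sup|F|<1$. The Neumann series and Lemma 3 then give $\langle u,v\rangle\to0$. Since $\langle u,\xi\rangle=(1+\langle u,v\rangle)/(Y(-b)+\omega)$, we obtain (11).

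For general $Y$, consider $Y+\zeta$ with $\zeta\ge0$. As $\zeta\to\infty$ we have $\omega/\zeta\to p/s$ and $\sup|F|\to0$. So (11) holds for large $\zeta$.

By the approximation argument in Lemma 4, the spectral measure of $Y(H)_{UU}$ at $u_U$ has a deterministic limit. The left side of (11) thus converges, for every $\zeta\ge0$, to a Stieltjes transform that is real-analytic in $\zeta$. The right side is real-analytic by the implicit function theorem. The two therefore agree at $\zeta=0$. ∎

**The critical interval.** By its representation in Lemma 4, $\phi$ is convex. Put $\Gamma(\sigma)=\sigma-b+b^2\omega(\sigma)$. The defining equation of $\omega$ gives three facts:

- $\Gamma$ is real-analytic and strictly increasing on $[0,\infty)$.
- $\Gamma(0)<0$ if and only if $\omega(0)<1/b$, that is, if and only if $p<p_*$.
- $\omega(\sigma)\ge p\sigma/(sL^2)$, so $\phi(0)=\lim_{\sigma\to\infty}\sigma/\Gamma(\sigma)<1$.

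By analyticity, the identity $\Gamma(\sigma)\int(\sigma+\lambda)^{-1}d\varrho=1$ extends to all $\sigma>\max\{0,-\min\operatorname{supp}\varrho\}$.

Suppose first that $\varrho$ has no mass on $(-\infty,0)$. Then $\Gamma>0$ on $(0,\infty)$, so $p\ge p_*$. In this case $\phi\le\phi(0)<1$ everywhere.

Otherwise, the negative part of $\varrho$ is a single atom at some $-\sigma_0<0$, because each $H_m$ has at most one negative eigenvalue. Letting $\sigma\downarrow\sigma_0$ gives $\Gamma(\sigma_0)=0$, so $p<p_*$. In this case $\phi(t)\to\infty$, and by convexity $\phi$ crosses $1$ exactly once.

**One interval of the flow.** Let $x\in B_\delta\setminus\{0\}$ and $x^+$ be the states at consecutive refreshes. Put $q=|\langle u,x\rangle|$ and $q^+=|\langle u,x^+\rangle|$, and define

$$W=\frac1{|x|}\Big(\langle\psi_m(\tau),x\rangle^2+\int_0^\tau\langle\psi_m(t),x\rangle^2\,dt\Big)^{1/2}.$$

By (10) and dominated convergence, there are numbers $\zeta_d\to0$ such that $\sup_x\mathbb E_mW\le\zeta_d$ with probability tending to one over $O$. We work on this event.

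The vector $v(t)=A_m(t)x$ satisfies

$$\langle u,v(t)\rangle=\phi(t)\langle u,x\rangle+\langle\psi_m(t),x\rangle$$

and

$$\frac d{dt}|v|^2=-2\langle v,Hv\rangle\le-2a|v|^2+2(a+b)\langle u,v\rangle^2 .$$

Combining these with $|v(0)|\le|x|$ and Lemma 2 gives

$$|q^+-\phi(\tau)q|\le C(W+h)|x|,\qquad |x^+|\le e^{-a\tau}|x|+Cq+C(W+h)|x|. \tag{12}$$

**Part 1.** Here $\phi(\tau)<1$. Choose $\theta\in(0,1)$ with $\phi(\tau)+C\theta<1$, and put $N=q+\theta|x|$. For small $h$ and large $d$, (12) gives

$$\mathbb E_mN^+\le(\phi(\tau)+C\theta)\,q+\big(\theta e^{-a\tau}+C(\zeta_d+h)\big)|x|\le(1-c)N.$$

Since $\theta|x|\le N\le2|x|$, the stopping argument of A.4 proves the claim.

**Part 2.** Here $\phi(\tau)>1$. Choose $\theta\in(0,\vartheta/2]$ with $\phi(\tau)-C\theta\ge1+c$, and put $\Psi=q-\theta|x|$. For small $h$, on the event $W\le h$, (12) gives

$$\Psi^+\ge(\phi(\tau)-C\theta)\,q-(\theta e^{-a\tau}+Ch)|x|\ge(1+c)\Psi .$$

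Initially $\Psi\ge\vartheta r/2$, while $\Psi<\delta$ throughout $B_\delta$. So the flow leaves $B_\delta$ if $W\le h$ in each of the first $n$ intervals, for some $n$ independent of $d$. By Markov's inequality, this fails with probability at most $n\zeta_d/h\to0$. ∎

## Appendix B. Limitations

The results concern exact gradients near nondegenerate critical points. Escape means leaving $B_\delta$, and we do not prove convergence to a minimum afterwards. Theorems 3 and 4 are stated for the flow.

Theorems 2 and 4 assume Haar eigenvectors independent of the mask, so they do not cover correlations between a Fisher mask and the Hessian. Theorem 4 treats index one, and its escape statement fixes the initial distance and overlap before letting $d\to\infty$. We ran no experiments and do not claim that saddle escape explains the accuracy gains reported in [2].
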